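\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\T}{\mathbb{T}}

\title[Optimality Conditions for Fractional Difference Problems]{A Short Proof of the Necessary Optimality Conditions for Fractional Difference Problems of the Calculus of Variations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of the Euler--Lagrange equation and the Legendre condition of Bastos, Ferreira and Torres, for scalar problems with a $C^2$ Lagrangian and left and right fractional differences of orders in $(0,1]$. Both conditions are read off from one formula, obtained by moving a single value of the minimizer. No summation by parts is needed. One product in the Legendre condition, as printed in arXiv:1007.0594, has its index off by one. We prove the corrected inequality, and show by an example that the printed one can fail.
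\end{abstract}

\maketitle

\section{Introduction}

Fractional calculus extends differentiation and integration to non-integer orders. Its discrete branch is built on the fractional sum of Miller and Ross \cite{MR} and on the corresponding fractional difference, studied by Atici and Eloe \cite{AE}. In \cite{BFT} Bastos, Ferreira and Torres considered the problem of minimizing
\begin{equation}\label{func}
\mathcal L(y)=\sum_{t=a}^{b-1}L\bigl(t,y(t+1),{}_a\Delta_t^\alpha y(t),{}_t\Delta_b^\beta y(t)\bigr),
\qquad \alpha,\beta\in(0,1],
\end{equation}
with $y(a)$ and $y(b)$ prescribed. For a $C^2$ Lagrangian they obtained an Euler--Lagrange equation and a Legendre condition \cite[Theorems~3.5 and~3.6]{BFT}.

Their proofs first move $\Delta$ inside the fractional sums, by means of two commutation theorems. The Euler--Lagrange equation then takes a fractional summation by parts for the left difference and a second such computation for the right one. The Legendre condition takes a long evaluation of nested sums of gamma quotients. The versions with step $h$ in \cite{BFT2,F} rest on the same machinery.

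Shorter first order arguments are known for Lagrangians with a single, left, difference of Gr\"unwald--Letnikov type. Bourdin, Cresson, Greff and Inizan \cite{BCGI} use a summation by parts proved by exchanging two sums. Pooseh, Almeida and Torres \cite[equation~(10)]{PAT} differentiate with respect to one unknown, in the manner of Euler \cite{E}; theirs is the argument closest to ours. Differences of Riemann--Liouville type are also known to have Gr\"unwald--Letnikov form: see Holm \cite{H} and Abdeljawad, Baleanu, Jarad and Agarwal \cite[Theorem~2.1]{ABJA}, and see Podlubny \cite{P} for the matrix point of view. Finally, a one-point variation already appears in the proof of the Legendre condition in \cite{BFT}. We claim none of these ingredients. However, we know of no short proof of the second order condition.

Our purpose is to show that both conditions, with both differences present, are the cases $n=1$ and $n=2$ of one application of the chain rule, formula \eqref{key} below. The saving comes from never forming $\Delta\eta$. In \cite{BFT} the one-point variation $\eta$ is split into two jumps, whose contributions must be recombined in each term of the second variation. Applied directly to $\eta$, a fractional difference returns a single binomial coefficient. The whole proof consists of Lemma~\ref{lem} and the few lines that follow Theorem~\ref{main}.

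One statement has to be corrected. The Legendre inequality printed in the arXiv version of \cite{BFT} has $\nu+i$ in one product where $\nu+i+1$ is required, and in that form it is false in general. We prove the corrected inequality under the original hypotheses (see Remark~\ref{misprint} and Example~\ref{counter}).

Section~\ref{prelim} contains the definitions and the lemma. Section~\ref{results} proves the optimality conditions and also recovers the summation by parts formula and the natural boundary conditions of \cite{BFT}. Two examples are given in Section~\ref{examples}, and Section~\ref{conc} concludes.

\section{Preliminaries}\label{prelim}

We keep the notation of \cite{BFT}. Thus $a\in\mathbb R$, $b-a\ge2$ is an integer, and
\[
\T=\{a,a+1,\dots,b\},\qquad \T^\kappa=\T\setminus\{b\},\qquad \T^{\kappa^2}=\T\setminus\{b-1,b\}.
\]
We write $\sigma(t)=t+1$, $\rho(t)=t-1$, $f^\sigma=f\circ\sigma$, $\Delta f=f^\sigma-f$ and $x^{(y)}=\Gamma(x+1)/\Gamma(x+1-y)$. Empty sums are $0$ and empty products are $1$. Throughout, $\alpha,\beta\in(0,1]$, $\mu=1-\alpha$ and $\nu=1-\beta$.

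\begin{definition}[\cite{BFT}]\label{def}
Let $m\in\{\rho(b),b\}$ and $f:\{a,\dots,m\}\to\mathbb R$. For $\mu>0$ and $t\in\{a,\dots,m\}$, the \emph{left} and \emph{right fractional sums} of $f$ are
\begin{align*}
{}_a\Delta_t^{-\mu}f(t)&=\frac1{\Gamma(\mu)}\sum_{s=a}^{t}(t+\mu-\sigma(s))^{(\mu-1)}f(s),\\
{}_t\Delta_m^{-\mu}f(t)&=\frac1{\Gamma(\mu)}\sum_{s=t}^{m}(s+\mu-\sigma(t))^{(\mu-1)}f(s).
\end{align*}
For $\mu=0$ both are $f(t)$. The \emph{left} and \emph{right fractional differences} of order $\alpha$ are
\[
{}_a\Delta_t^\alpha f=\Delta({}_a\Delta_t^{-\mu}f),\qquad
{}_t\Delta_m^\alpha f=-\Delta({}_t\Delta_m^{-\mu}f),
\]
defined on $\{a,\dots,m-1\}$.
\end{definition}

For $\gamma\in\mathbb R$ and $j\in\mathbb Z$ put
\[
c_j^\gamma=(-1)^j\binom\gamma j=\frac1{j!}\prod_{i=0}^{j-1}(i-\gamma)\quad(j\ge0),
\qquad c_j^\gamma=0\quad(j<0).
\]
In particular $c_0^\gamma=1$, $c_1^\gamma=-\gamma$, and $c_j^0=0$ for $j\ne0$. Pascal's rule reads
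\begin{equation}\label{pascal}
c_j^{\gamma+1}=c_j^\gamma-c_{j-1}^\gamma,\qquad j\in\mathbb Z.
\end{equation}
The following representation is known \cite{ABJA,H}. We prove it from the definitions.

\begin{lemma}\label{lem}
For $m$ and $f$ as in Definition~\ref{def} and $t\in\{a,\dots,m-1\}$,
\[
{}_a\Delta_t^\alpha f(t)=\sum_{s=a}^m c^\alpha_{t+1-s}f(s),\qquad
{}_t\Delta_m^\alpha f(t)=\sum_{s=a}^m c^\alpha_{s-t}f(s).
\]
\end{lemma}

\begin{proof}
For $\mu>0$ and $j\ge0$,
\begin{equation}\label{gamma}
\frac{(j+\mu-1)^{(\mu-1)}}{\Gamma(\mu)}=\frac{\Gamma(j+\mu)}{\Gamma(\mu)\,j!}=c_j^{-\mu}.
\end{equation}
So the left and right fractional sums are $\sum_{s=a}^m c^{-\mu}_{t-s}f(s)$ and $\sum_{s=a}^m c^{-\mu}_{s-t}f(s)$, and this is also true for $\mu=0$. Apply $\Delta$ to the first and $-\Delta$ to the second, and use \eqref{pascal} with $\gamma=-\mu$.
\end{proof}

\section{Main Results}\label{results}

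\subsection{Fractional Summation by Parts}

We include this formula to cover all the main results of \cite{BFT}. The proof of the optimality conditions does not use it.

\begin{theorem}[cf.\ {\cite[Theorem~3.2]{BFT}}]\label{parts}
If $f:\T^\kappa\to\mathbb R$ and $g:\T\to\mathbb R$, then
\[
\sum_{t=a}^{b-1}f(t)\,{}_a\Delta_t^\alpha g(t)
=f(b-1)g(b)+\sum_{t=a}^{b-2}\bigl({}_t\Delta_{\rho(b)}^\alpha f(t)\bigr)g^\sigma(t)
+g(a)\sum_{t=a}^{b-1}c^\alpha_{t+1-a}f(t).
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem}, the coefficient of $g(s)$ on the left is $\sum_{t=a}^{b-1}c^\alpha_{t+1-s}f(t)$. For $s=a$ this is the last sum in the statement, and for $s=b$ it is $f(b-1)$. For $s=\sigma(r)$ with $r\in\T^{\kappa^2}$ it is ${}_r\Delta_{\rho(b)}^\alpha f(r)$, by the same lemma.
\end{proof}

\begin{remark}\label{translate}
To obtain the boundary term as written in \cite{BFT}, substitute $c_j^\alpha=c_j^{-\mu}-c_{j-1}^{-\mu}$ and use \eqref{gamma}. For $0\le\mu<1$ this gives
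\begin{multline*}
\sum_{t=a}^{b-1}c^\alpha_{t+1-a}f(t)=-f(a)\\
+\frac{\mu}{\Gamma(\mu+1)}\Biggl(\sum_{t=a}^{b-1}(t+\mu-a)^{(\mu-1)}f(t)
-\sum_{t=\sigma(a)}^{b-1}(t+\mu-\sigma(a))^{(\mu-1)}f(t)\Biggr).
\end{multline*}
\end{remark}

\subsection{Necessary Optimality Conditions}

Let $L(t,u,v,w)$ be a real function on $\T^\kappa\times\mathbb R^3$, of class $C^2$ in $(u,v,w)$.\footnote{This is the hypothesis of \cite{BFT}, where $L_{uu},L_{uv},L_{uw},L_{vv},L_{vw},L_{ww}$ are assumed to exist and be continuous. The other three mixed derivatives then exist and agree with these, by Schwarz's theorem \cite[Theorem~9.41]{R}.} Problem (P) is to minimize \eqref{func} over the functions $y:\T\to\mathbb R$ with $y(a)=A$ and $y(b)=B$.

\begin{definition}[\cite{BFT}]
A function $\tilde y$ satisfying the boundary conditions is a \emph{local minimizer} for (P) if, for some $\delta>0$, we have $\mathcal L(\tilde y)\le\mathcal L(y)$ whenever $y$ satisfies them and $\|y-\tilde y\|<\delta$. Here
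\[
\|f\|=\max_{\T^\kappa}|f^\sigma|+\max_{\T^\kappa}|{}_a\Delta_t^\alpha f|+\max_{\T^\kappa}|{}_t\Delta_b^\beta f|.
\]
\end{definition}

Put $[\tilde y](s)=\bigl(s,\tilde y^\sigma(s),{}_a\Delta_s^\alpha\tilde y(s),{}_s\Delta_b^\beta\tilde y(s)\bigr)$. We write $L_u(s)$, $L_{uv}(s)$, and so on, for the partial derivatives of $L$ at $[\tilde y](s)$, regarded as functions of $s\in\T^\kappa$.

\begin{theorem}[Euler--Lagrange equation and Legendre condition]\label{main}
Let $\alpha,\beta\in(0,1]$, let $L$ be $C^2$ in $(u,v,w)$, and let $\tilde y$ be a local minimizer for \textup{(P)}. Then, for every $t\in\T^{\kappa^2}$,
\begin{equation}\label{EL}
L_u(t)+{}_t\Delta_{\rho(b)}^\alpha L_v(t)+{}_a\Delta_t^\beta L_w(t)=0
\end{equation}
and
\begin{multline}\label{Leg}
L_{uu}(t)+2L_{uv}(t)-2\beta L_{uw}(t)-2\beta L_{vw}(t)-2\alpha L_{vw}(t+1)\\
+\sum_{s=t}^{b-1}(c^\alpha_{s-t})^2L_{vv}(s)+\sum_{s=a}^{t+1}(c^\beta_{t+1-s})^2L_{ww}(s)\ge0.
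\end{multline}
\end{theorem}

\begin{proof}
Let $\eta$ be $1$ at the point $t+1$ and $0$ elsewhere on $\T$, and put $\Phi(\varepsilon)=\mathcal L(\tilde y+\varepsilon\eta)$. By Lemma~\ref{lem}, for $s\in\T^\kappa$,
\begin{equation}\label{triple}
\bigl(\eta^\sigma(s),\ {}_a\Delta_s^\alpha\eta(s),\ {}_s\Delta_b^\beta\eta(s)\bigr)
=\bigl(c^0_{s-t},\ c^\alpha_{s-t},\ c^\beta_{t+1-s}\bigr).
\end{equation}
The differences are linear, so the chain rule gives, for $n=1,2$,
\begin{equation}\label{key}
\Phi^{(n)}(0)=\sum_{s=a}^{b-1}\Bigl(\bigl(c^0_{s-t}\,\partial_u+c^\alpha_{s-t}\,\partial_v+c^\beta_{t+1-s}\,\partial_w\bigr)^nL\Bigr)[\tilde y](s).
\end{equation}
Since $\eta(a)=\eta(b)=0$ and $\|\varepsilon\eta\|=|\varepsilon|\,\|\eta\|$, the function $\Phi$ has a local minimum at $0$. Hence $\Phi'(0)=0$ and $\Phi''(0)\ge0$.

For $n=1$, the three sums in \eqref{key} are the three terms of \eqref{EL}, by Lemma~\ref{lem} with $m=\rho(b)$.

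For $n=2$, expand the square. The three pure terms give $L_{uu}(t)$ and the two sums in \eqref{Leg}. The triple \eqref{triple} has at most one nonzero entry, except at $s=t$, where it is $(1,1,-\beta)$, and at $s=t+1$, where it is $(0,-\alpha,1)$. So the mixed terms are the four remaining terms of \eqref{Leg}.
\end{proof}

\begin{remark}\label{misprint}
Equation \eqref{EL} is \cite[Theorem~3.5]{BFT}. To compare \eqref{Leg} with \cite[Theorem~3.6]{BFT}, note that $c_0^\alpha=1$, $c_1^\alpha=-\alpha=\mu-1$ and
\[
c_j^\alpha=\frac{\mu(\mu-1)\prod_{i=0}^{j-3}(\mu+i+1)}{j\,\Gamma(j)},\qquad j\ge2,
\]
and likewise for $\beta$ and $\nu$. With these values the two inequalities agree term by term, except for the weight of $L_{ww}(s)$ with $a\le s\le t-1$. This weight is
\[
(c^\beta_{t+1-s})^2=\left(\frac{\nu(1-\nu)\prod_{i=0}^{t-s-2}(\nu+i+1)}{(\sigma(t)-s)\,\Gamma(\sigma(t)-s)}\right)^2,
\]
whereas \cite{BFT} prints $\nu+i$ in place of $\nu+i+1$. The change has no effect if $\beta=1$, if $b-a\le3$, or if $L$ does not depend on $w$. In general it is necessary, as Example~\ref{counter} shows. The correct weight is not new: the step-$h$ statement \cite[Theorem~154]{F} gives, for $h=1$, the square of
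\[
\frac{\nu(1-\nu)}{\Gamma(\nu+1)}(t+\nu-\sigma(s))^{(\nu-2)}=-c^\beta_{t+1-s}.
\]
\end{remark}

Formula \eqref{key} uses only that $t+1\in\T$, so it also applies at a free endpoint.

\begin{corollary}[Natural boundary conditions]
Let $\tilde y$ be a local minimizer for \textup{(P)} with the condition at $a$, respectively at $b$, removed. Then, respectively,
\begin{gather*}
L_w(a)+\sum_{s=a}^{b-1}c^\alpha_{s+1-a}L_v(s)=0,\\
L_u(b-1)+L_v(b-1)+\sum_{s=a}^{b-1}c^\beta_{b-s}L_w(s)=0.
\end{gather*}
\end{corollary}

\begin{proof}
Take $t=a-1$, respectively $t=b-1$, in \eqref{key} with $n=1$. The variation $\eta$ respects the remaining constraint, so $\Phi'(0)=0$.
\end{proof}

The substitution of Remark~\ref{translate}, made for $\alpha$ and for $\beta$, turns these into the two conditions of \cite[Remark~5]{BFT}.

\begin{corollary}[The classical discrete conditions, cf.\ \cite{B}]
If $\alpha=1$ and $L$ does not depend on $w$, then a local minimizer for \textup{(P)} satisfies, on $\T^{\kappa^2}$,
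\[
L_u-\Delta L_v=0,\qquad L_{uu}+2L_{uv}+L_{vv}+L_{vv}^\sigma\ge0.
\]
\end{corollary}

\begin{proof}
In Theorem~\ref{main} we have ${}_t\Delta^1_{\rho(b)}=-\Delta$, $c_1^1=-1$ and $c_j^1=0$ for $j\ge2$.
\end{proof}

\section{Examples}\label{examples}

The first example recovers by hand a formula found in \cite{BFT} by computer algebra. The second justifies the correction in Remark~\ref{misprint}.

\begin{example}
Let $a=0$, $b=2$ and $L=\gamma_1v^2+\gamma_2w^2$ with $\gamma_1,\gamma_2>0$. Write $x=y(1)$. By Lemma~\ref{lem}, the left and right differences of $y$ at $t=0,1$ are
\begin{align*}
v_0&=x-\alpha A, & v_1&=B-\alpha x+c_2^\alpha A,\\
w_0&=A-\beta x+c_2^\beta B, & w_1&=x-\beta B.
\end{align*}
Equation \eqref{EL} reads $\gamma_1(v_0-\alpha v_1)+\gamma_2(w_1-\beta w_0)=0$, so
\[
x=\frac{\gamma_1\alpha\,(A+B+c_2^\alpha A)+\gamma_2\beta\,(A+B+c_2^\beta B)}{\gamma_1(1+\alpha^2)+\gamma_2(1+\beta^2)}.
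\]
As $c_2^\gamma=\gamma(\gamma-1)/2$, this is the extremal of \cite[Example~2]{BFT}. The left side of \eqref{Leg} is twice the denominator, and is therefore positive.
\end{example}

\begin{example}\label{counter}
Let $a=0$, $b=4$, $A=B=0$ and $\beta=\frac12$, with any $\alpha\in(0,1]$. Define $L$ by
\begin{align*}
L(0,u,v,w)&=64u^2+256w^2, & L(1,u,v,w)&=4u^2,\\
L(2,u,v,w)&=-\tfrac14u^2, & L(3,u,v,w)&=0.
\end{align*}
Write $y_j=y(j)$. Since $(c_1^{1/2},c_2^{1/2},c_3^{1/2})=(-\frac12,-\frac18,-\frac1{16})$, the right difference of $y$ at $t=0$ is $-(8y_1+2y_2+y_3)/16$. Hence
\[
\mathcal L(y)=S-\tfrac14y_3^2,\qquad S=(8y_1+2y_2+y_3)^2+(8y_1)^2+(2y_2)^2.
\]
The Cauchy--Schwarz inequality gives $y_3^2\le3S$, so $\mathcal L(y)\ge S/4$. Thus $\tilde y=0$ is a strict global minimizer.

At $t=2$, the only nonzero terms in the Legendre condition come from $L_{uu}(2)=-\frac12$ and $L_{ww}(0)=512$. The left side of \eqref{Leg} is
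\[
-\frac12+\frac{512}{16^2}=\frac32>0.
\]
The weight printed in \cite{BFT} is $\bigl(\nu^2(1-\nu)/3!\bigr)^2=1/48^2$, which gives instead
\[
-\frac12+\frac{512}{48^2}=-\frac5{18}<0.
\]
So the printed inequality fails at a minimizer.
\end{example}

\section{Conclusion}\label{conc}

For problem (P), the Euler--Lagrange equation says that the gradient of $\mathcal L$ in the variables $y(a+1),\dots,y(b-1)$ vanishes. The Legendre condition says that the diagonal entries of its Hessian are nonnegative. Formula \eqref{key} computes both at once, and gives the natural boundary conditions as well. The only facts used about fractional operators are the value \eqref{gamma} of their kernel and Pascal's rule. The commutation theorems, the summations by parts and the nested gamma sums of the original proof are not needed.

The argument depends on the discreteness of $\T$, which allows one value of $y$ to move alone. It makes no claim about continuous fractional variational problems.

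\end{document}
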